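\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{On the size of generating solutions of polyhedral convex set optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution of a polyhedral convex set optimization problem consists of finitely many minimizing points and directions whose values generate the upper image. We call it \emph{generating} if every point of the upper image is attained by a minimizer in the polyhedron spanned by these points and directions. In vector linear programming every solution is generating. We determine what this property costs in the set-valued case. Consider solvable problems with $n$ variables whose graph is a projection of a polyhedron with $m$ inequalities, where $n$ and $m$ exceed an absolute constant. In the worst case, a smallest generating solution has $2^{\Theta(m\min\{n,m\})}$ elements, although that polyhedron has at most $2^m$ nonempty faces. The lower bound holds for unbounded problems with two objectives whose upper image is a fixed cone and which are solved by one point and one direction. For the two alternative solution concepts proposed by Hey and Löhne, the same problems have solutions but no generating solution of any size.

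\medskip\noindent
{\bf Keywords:} set optimization, solution concepts, vector linear programming, lower bounds

\medskip\noindent
{\bf MSC 2010 Classification:} 90C29, 90C05, 52B05
\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be a set-valued mapping whose graph has a \emph{P-representation}
\begin{equation}\label{prep}
\gr F=\{(x,y)\mid \exists u:\ Ax+By+Qu\ge b\},\qquad b\in\R^m.
\end{equation}
If there are no auxiliary variables $u$, we speak of an \emph{H-representation}. Let $C\subseteq\R^q$ be a pointed polyhedral convex cone with nonempty interior and set $F_C(x):=F(x)+C$. We study the \emph{polyhedral convex set optimization problem}
\begin{equation}\label{P}
\text{minimize } F_C(x)\ \text{ with respect to }\supseteq\ \text{ over } x\in\R^n. \tag{P}
\end{equation}
Its \emph{upper image} is the convex polyhedron $\P:=\bigcup_{x}F_C(x)$.

Hey and Löhne \cite{HL} describe $\P$ by a \emph{finite infimizer}, a pair $(\bar X,\hat X)$ of finitely many points and directions. This extends earlier concepts for vector linear programs \cite{book} and for bounded problems \cite{LS}. A finite infimizer with minimal elements is a \emph{solution}, and three notions of minimality are compared in \cite{HL}. The first one, which uses the cone $C$ throughout, was adopted in later work. For this notion, Löhne characterized the existence of solutions \cite{ex,noc} and gave a finite solution method \cite{method}. We use it unless stated otherwise.

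A finite solution is meant to stand for an infinite set. The starting point of \cite{HL} is the complete lattice of all sets $V=V+C$, in which the infimum is the union. To combine minimality with infimum attainment in this lattice, in the spirit of \cite{HeL}, one needs a minimizer for every point of $\P$, not only for the vertices. For a vector linear program, the set $\conv\bar X+\cone\hat X$ spanned by any solution contains such minimizers. We call a solution with this property \emph{generating}, and we ask whether the concepts of \cite{HL} can be strengthened so that it is retained.

For the first concept this is possible, and we determine the price up to a constant factor in the exponent. Every solvable problem has a generating solution with at most $2^{(m+2)\min\{n,m\}}$ elements (Theorem~\ref{upper}). Our main result is a matching lower bound for $q=2$ (Theorem~\ref{lower} and Corollary~\ref{tight}). If $n$ and $m$ are of the same order, then $2^{\Omega(m^2)}$ points can be necessary, even though one point and one direction form a solution. The same number of convex pieces is needed for any set of minimizers that attains the infimum as a union. With $q=3$ the bound also holds for the number of directions, and with $q=O(m)$ it holds for H-representations. For the other two concepts of \cite{HL}, the strengthening is impossible in general (Proposition~\ref{other}).

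The closest earlier observation we know is in \cite{dm}. An example there shows that a solution can miss an interesting minimizer, and it is remarked, without a bound, that the extremal minimizers are typically too numerous to be listed. Lower bounds of order $2^{\Omega(m)}$ are classical for parametric linear programs \cite{Murty}. They cannot be exceeded in vector linear programming, where the minimizers form a union of at most $2^m$ faces. We are not aware of an earlier superexponential bound for \eqref{P}. Our upper bound uses the well-known decomposition of the parameter space of a linear program into chambers \cite{WW,BS}. The lower bound uses the sawtooth expansion of the square function \cite{Y} and its description by linear inequalities \cite{BHH}. Its new ingredient is a way to let minimality enforce many successive evaluations of a function that is encoded only four times.

\section{Preliminaries}

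The \emph{recession mapping} $G$ of $F$ is given by $\gr G=0^+\gr F$. If $\gr F\neq\emptyset$, it is obtained by setting $b=0$ in \eqref{prep}. We write $G_C(x):=G(x)+C$. A \emph{finite infimizer} \cite{HL} is a pair of finite sets $\emptyset\ne\bar X\subseteq\dom F$ and $\hat X\subseteq\dom G\setminus\{0\}$ with
\begin{equation}\label{inf}
\P\subseteq\conv\bigcup_{x\in\bar X}F(x)+\cone\bigcup_{x\in\hat X}G(x)+C.
\end{equation}
A point $\bar x\in\dom F$ is a \emph{minimizer} if there is no $x$ with $F_C(x)\supsetneq F_C(\bar x)$. A nonzero $\hat x\in\dom G$ is a \emph{minimizing direction} if there is no $x$ with $G_C(x)\supsetneq G_C(\hat x)$. A \emph{solution} is a finite infimizer in which $\bar X$ consists of minimizers and $\hat X$ of minimizing directions.

\begin{proposition}[{\cite[Proposition 3.2 and Theorem 3.3]{ex}}]\label{dom}
Problem \eqref{P} has a solution if and only if it has a minimizer. In this case every $y\in\P$ belongs to $F_C(x)$ for some minimizer $x$.
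\end{proposition}

Let $X$ be a convex polyhedron. A function $f:X\to\R$ has \emph{size at most $S$} if there is a system of $S$ linear inequalities in $(x,\eta,u)$ which, for $x\in X$ and $\eta\in\R$, is solvable in $u$ exactly if $\eta\ge f(x)$. Such a function is polyhedral convex and hence Lipschitz. Positive scaling and affine substitution do not increase the size. The size of a sum is at most one plus the sum of the sizes. All norms are maximum norms, and $\alpha_+:=\max\{\alpha,0\}$.

A point $x\in X$ is \emph{efficient} for $f_1,\dots,f_r$ on $X$ if no $x'\in X$ satisfies $f_j(x')\le f_j(x)$ for all $j$ with at least one strict inequality. The next statement is Isermann's theorem \cite{Is}, applied to the linear objectives $\eta_j$ on the polyhedron $\{(x,\eta)\mid x\in X,\ \eta_j\ge f_j(x)\text{ for all }j\}$.

\begin{proposition}\label{iser}
If $x$ is efficient for polyhedral convex functions $f_1,\dots,f_r$ on a convex polyhedron $X$, then $x$ minimizes $\sum_j\lambda_jf_j$ over $X$ for some $\lambda_1,\dots,\lambda_r>0$.
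\end{proposition}

Let $T(\tau):=\min\{2\tau,2-2\tau\}$ on $[0,1]$ and let $T^i$ be its $i$-th iterate. As shown in \cite{Y}, the function
\begin{equation}\label{saw}
g_k(\tau):=\tau-\sum_{i=1}^k4^{-i}T^i(\tau),\qquad\tau\in[0,1],
\end{equation}
is the piecewise linear interpolant of $\tau^2$ at the multiples of $2^{-k}$. Its slopes lie in $[0,2]$. Its graph, which we denote by $\mathcal A_k$, is a polygonal arc with $2^k$ edges. All $2^k+1$ nodes of this arc are vertices of $\conv\mathcal A_k$. The following description is known, compare \cite{BHH}.

\begin{proposition}\label{sawlp}
For $\tau\in[0,1]$ we have
\[
g_k(\tau)=\min\Big\{\tau-\sum_{i=1}^k4^{-i}u_i\ \Big|\ u_0=\tau,\ 0\le u_i\le T(u_{i-1})\text{ for } 1\le i\le k\Big\},
\]
and the minimum is attained at $u_i=T^i(\tau)$.
\end{proposition}
\begin{proof}
The case $k=0$ is trivial. By induction, the largest value of the sum for fixed $u_1$ is $(2u_1-g_{k-1}(u_1))/4$. This is nondecreasing in $u_1$, so $u_1=T(\tau)$ is optimal.
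\end{proof}

We extend $g_k$ to $\R$ by $g_k(\tau):=\min_{\tau'\in[0,1]}\,(g_k(\tau')+2|\tau-\tau'|)$. For $k\ge1$ the extension is nonnegative, $2$-Lipschitz and of size $O(k)$.

\section{Generating solutions}

In this section we define the property under study and compare the vector-valued and the set-valued case.

\begin{definition}
A set $M$ of minimizers is \emph{covering} if $\bigcup_{x\in M}F_C(x)=\P$. A solution $(\bar X,\hat X)$ is \emph{generating} if $\conv\bar X+\cone\hat X$ contains a covering set of minimizers.
\end{definition}

Since $\gr F$ is convex with recession cone $\gr G$, condition \eqref{inf} implies
\begin{equation}\label{span}
\P=\bigcup\{F_C(x)\mid x\in\conv\bar X+\cone\hat X\}.
\end{equation}
Thus infimum attainment always passes to the spanned polyhedron. Only minimality is in question.

\begin{proposition}
If all nonempty values of $F$ are singletons, as in a vector linear program, then every solution is generating.
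\end{proposition}
\begin{proof}
Let $y\in\P$. By Proposition~\ref{dom} there is a minimizer $x$ with $y\in F_C(x)$. By \eqref{span}, the single point of $F(x)$ lies in $F_C(x')$ for some $x'\in\conv\bar X+\cone\hat X$. Then $F_C(x')\supseteq F_C(x)$, and equality holds because $x$ is a minimizer. Hence $x'$ is a minimizer with $y\in F_C(x')$.
\end{proof}

\begin{example}\label{small}
Let $C=\R^2_+$ and
\[
F(t,v):=\{(t,-t)\}+\conv\{(0,0),(2v,-v)\}\qquad\text{for }0\le v\le\min\{t,1\},
\]
with empty values elsewhere. Then $\P=\{y\mid y_1\ge0,\ y_1+y_2\ge0\}$. A nonempty value $F_C(t,v)$ meets the line $y_1+y_2=0$ only in $(t,-t)$, and it grows strictly with $v$. So the minimizers are the points $(t,\min\{t,1\})$ with $t\ge0$, and a covering set contains all of them. The pair $(\{(0,0)\},\{(1,0)\})$ is a solution, but it is not generating. It becomes generating when the point $(1,1)$ is added.
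\end{example}

\section{Existence and size of generating solutions}

We now show that a generating solution exists whenever a solution exists, and we bound its size. The upper image may contain lines.

\begin{theorem}\label{upper}
Let \eqref{P} be given by \eqref{prep} and have a solution. Set $N:=2^{(m+2)\min\{n,m\}}$. Then the set of minimizers is a union of at most $N$ convex polyhedra, and there is a generating solution with $|\bar X|+|\hat X|\le N$.
\end{theorem}
\begin{proof}
The values of $F$ and $G$ depend only on $Ax$. Restricting $x$ to a complement of $\ker A$, we may assume $n\le m$.

A nonzero vector of the space $\{\nu\in\R^m\mid B^T\nu=0,\ Q^T\nu=0\}$ is \emph{elementary} if its support is minimal. Elementary vectors with equal support are proportional. Every vector $\nu$ of the space is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\nu$, see \cite{Rock}.

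Take the affine functions $x\mapsto\nu^T(b-Ax)$, with one elementary $\nu$ for each support that occurs, together with the $n$ coordinate functions. A \emph{cell} is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of each function. The maximal number $c(h,n)$ of cells of $h$ affine functions on $\R^n$ satisfies $c(h,n)\le c(h-1,n)+2c(h-1,n-1)$, whence $c(h,n)\le(2h+1)^n$. Here $h<2^{m+1}$, so there are at most $N$ cells. Their closures are pointed polyhedra.

For $w\in\R^q$ let $D_w:=\{\mu\ge0\mid B^T\mu=w,\ Q^T\mu=0\}$. Let $W$ be the set of all $w$ with $D_w\ne\emptyset$ that are nonnegative on $C$. For $x\in\dom F$ and $d\in\dom G$, let $\varphi_w(x)$ and $\gamma_w(d)$ be the infima of $w^Ty$ over $F_C(x)$ and $G_C(d)$, respectively. By linear programming duality, both equal $-\infty$ for $w\notin W$, while
\[
\varphi_w(x)=\max_{\mu\in D_w}\mu^T(b-Ax),\qquad\gamma_w(d)=\max_{\mu\in D_w}(-\mu^TAd)\qquad(w\in W).
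\]
We have $F_C(x')\supseteq F_C(x)$ if and only if $\varphi_w(x')\le\varphi_w(x)$ for all $w\in W$, and likewise for $G_C$.

Let $x$ be a minimizer and let $Z$ be the closure of its cell. Fix $w\in W$ and let $\mu\in D_w$ attain $\varphi_w(x)$. For $\mu'\in D_w$, write $\mu'-\mu$ as a sum of elementary vectors as above. Each summand $\nu$ satisfies $\mu+\nu\in D_w$, so $\nu^T(b-Ax)\le0$. Hence $\nu^T(b-Az)\le0$ for all $z\in Z$. This shows that $\mu$ is dual optimal for every $z\in Z$. Taking $z=x+\tau d$ with $\tau\to\infty$, we see that $\mu$ also maximizes $-\mu^TAd$ for every $d\in0^+Z$. As $0\in W$, duality yields $Z\subseteq\dom F$ and $0^+Z\subseteq\dom G$. Moreover,
\begin{equation}\label{affine}
\varphi_w(z)=\mu^T(b-Az),\qquad\gamma_w(d)=-\mu^TAd\qquad(z\in Z,\ d\in0^+Z).
\end{equation}

Let $z\in Z$. Since $x$ lies in the relative interior of $Z$, we have $x=\alpha z+(1-\alpha)z''$ with $z''\in Z$ and $0<\alpha<1$. If $F_C(z')\supsetneq F_C(z)$, then convexity and \eqref{affine} give $\varphi_w(\alpha z'+(1-\alpha)z'')\le\varphi_w(x)$ for all $w\in W$, strictly for some $w$. This is impossible, so $Z$ consists of minimizers. Similarly, if $d\in0^+Z$ and $G_C(d')\supsetneq G_C(d)$, then
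\[
\varphi_w(x+d')\le\varphi_w(x)+\gamma_w(d')\le\varphi_w(x)+\gamma_w(d)=\varphi_w(x+d),
\]
strictly for some $w$, although $x+d\in Z$. So all nonzero $d\in0^+Z$ are minimizing directions.

The set of minimizers is therefore the union of these polyhedra $Z$. Let $\bar X$ consist of their vertices and $\hat X$ of their normalized extremal directions. A vertex is a cell, and an extremal direction is the direction of a one-dimensional cell. Hence $|\bar X|+|\hat X|\le N$. Every $z\in Z$ can be written as $\sum_i\alpha_i\bar x_i+\sum_j\beta_j\hat x_j$ with vertices $\bar x_i$ and extremal directions $\hat x_j$ of $Z$, positive coefficients and $\sum_i\alpha_i=1$. From \eqref{affine} we obtain
\[
F_C(z)=\sum_i\alpha_iF_C(\bar x_i)+\sum_j\beta_jG_C(\hat x_j).
\]
Together with Proposition~\ref{dom}, this shows that $(\bar X,\hat X)$ satisfies \eqref{inf} and is generating.
\end{proof}

\section{A lower bound for two objectives}

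Fix integers $k,l\ge1$ and set $L:=2l$. We construct a problem with $O(k+l)$ inequalities whose minimizers are mapped onto the arc $\mathcal A_{kl}$ by a linear map. This cannot be achieved by constraints alone, because $\conv\mathcal A_{kl}$ has more than $2^{kl}$ vertices and so needs more than $kl$ inequalities in any P-representation.

We first reduce $g_{kl}$ to $L$ evaluations of $g_k$. For $z=(z_0,\dots,z_L)$ define linear forms $a_1,\dots,a_L$ and $\pi$ by
\begin{gather*}
a_1(z):=z_0,\qquad a_{2i}(z):=\tfrac12a_{2i-1}(z),\qquad a_{2i+1}(z):=4^k(4z_{2i}-z_{2i-1})\qquad(i\ge1),\\
\pi(z):=z_0-\sum_{i=0}^{l-1}4^{-ki}\big(a_{2i+1}(z)-z_{2i+1}\big).
\end{gather*}
Note that $a_s$ depends only on $z_0,\dots,z_{s-1}$. Consider the equations
\begin{equation}\label{rec}
z_s=g_k(a_s(z)),\qquad s=1,\dots,L.
\end{equation}

\begin{proposition}\label{program}
Let $z_0\in[0,1]$. If the first $s-1$ equations in \eqref{rec} hold, then $g_k(a_s(z))\in[0,1]$. If all of them hold, then $\pi(z)=g_{kl}(z_0)$.
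\end{proposition}
\begin{proof}
For $\tau\in[0,1]$ the interpolation property gives $g_{k-1}(\tau)=4g_k(\tau/2)$. By \eqref{saw} we get $T^k(\tau)=4^k(4g_k(\tau/2)-g_k(\tau))$. By induction, the first $2i$ equations imply $a_{2i+1}(z)=T^{ki}(z_0)\in[0,1]$, which proves the first claim. If all equations hold, then $a_{2i+1}(z)-z_{2i+1}=\sum_{j=1}^k4^{-j}T^{ki+j}(z_0)$, and the second claim follows from \eqref{saw}.
\end{proof}

The next proposition lets many evaluations of a function share one description, provided that at most one of them matters at a time.

\begin{proposition}\label{share}
Let $X$ be a polytope and $V\subseteq\R^2$ a compact rectangle. Let $\phi,\phi':V\times X\to\R_+$ have size at most $S$. For $j=1,\dots,r$, let $v_j:X\to V$ be affine, let $\alpha_j,\alpha_j'\ge0$, and set
\[
f_j(x):=\alpha_j\phi(v_j(x),x)+\alpha'_j\phi'(v_j(x),x).
\]
Let $e_r(\sigma):=\max\{4i\sigma-4i^2\mid i=0,\dots,r\}$. For all sufficiently small $\varepsilon>0$ we have $\varepsilon f_j\le1$ on $X$, and
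\[
E(\sigma,x):=e_r(\sigma)+\sum_{j=1}^r\big(1-2|\sigma-2j+1|+\varepsilon f_j(x)\big)_+
\]
has size at most $2S+5r+5$ on $\R\times X$. The function $E(\cdot,x)$ is nonnegative, vanishes at $0$, has slopes in $[0,4r]$ and is strictly increasing on $[\frac12,\infty)$.
\end{proposition}
\begin{proof}
Let $\Lambda$ be a common Lipschitz constant of the functions $\alpha_j\phi+\alpha_j'\phi'$. Let $\varepsilon$ be so small that, for all $j$,
\begin{equation}\label{eps}
\varepsilon\big(\alpha_j\phi(v,x)+\alpha_j'\phi'(v,x)+\Lambda\|v-v_j(x)\|\big)\le1\qquad\text{on }V\times X.
\end{equation}
Set $\ell_i(\sigma):=2i\sigma-i^2=\sigma^2-(\sigma-i)^2$, so that $e_r=\max_{0\le i\le r}\ell_{2i}$, and set $\delta_j:=|\sigma-2j+1|$. Comparing $\ell_{2j-1}$ with $\ell_{2j-2}$ and $\ell_{2j}$ gives
\begin{equation}\label{tang}
\ell_{2j-1}(\sigma)-e_r(\sigma)\le1-2\delta_j,\qquad\text{with equality if }\delta_j\le1.
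\end{equation}
At most one index $j$ has $\delta_j<1$, and $0\le\varepsilon f_j\le1$. Hence
\[
E(\sigma,x)=\max\Big\{e_r(\sigma),\ \max_j\big(\ell_{2j-1}(\sigma)+\varepsilon f_j(x)\big)\Big\}.
\]
Since $\ell_0=0$ and $\ell_1\ge0$ on $[\frac12,\infty)$, the stated properties of $E(\cdot,x)$ follow.

Now consider the following system with auxiliary variables $v,h,h'$:
\begin{gather*}
v\in V,\qquad h\ge\phi(v,x),\qquad h'\ge\phi'(v,x),\qquad\eta\ge e_r(\sigma),\\
\eta\ge\ell_{2j-1}(\sigma)+\varepsilon\big(\alpha_jh+\alpha_j'h'+\Lambda\|v-v_j(x)\|\big)\qquad(j=1,\dots,r).
\end{gather*}
It can be written with $4+2S+(r+1)+4r$ linear inequalities. By the choice of $\Lambda$, it implies $\eta\ge E(\sigma,x)$. Conversely, let $\eta\ge E(\sigma,x)$. Take $v=v_j(x)$ for the index $j$ with $\delta_j<1$, or any $v\in V$ if there is no such index, and take $h=\phi(v,x)$, $h'=\phi'(v,x)$. The inequality for this index holds. Those for the other indices follow from \eqref{eps}, \eqref{tang} and $\eta\ge e_r(\sigma)$.
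\end{proof}

From now on let $r:=8L$ and $\Gamma:=4L+r$.

\begin{proposition}\label{theta}
There is $\theta\in\{1,\dots,r^4\}^r$ such that, for every $\kappa\in\R^r$, at least one of the vectors $\kappa$ and $\kappa+\theta$ has more than $2L$ distinct entries.
\end{proposition}
\begin{proof}
The vectors with at most $2L=r/4$ distinct entries lie in at most $(r/4)^r$ subspaces of dimension at most $r/4$. Their differences lie in at most $(r/4)^{2r}$ subspaces of dimension at most $r/2$. Each of these contains at most $(r^4)^{r/2}$ points of $\{1,\dots,r^4\}^r$. As $(r/4)^{2r}r^{2r}<r^{4r}$, some point of this grid is not such a difference.
\end{proof}

We next construct convex functions whose efficient points satisfy \eqref{rec}. Let
\[
\psi(v_1,v_2):=g_k(v_1)+|v_2-g_k(v_1)|=\max\{v_2,\ 2g_k(v_1)-v_2\}.
\]
This function is nonnegative and has size $O(k)$. The function $\psi_s(z):=\psi(a_s(z),z_s)$ depends only on $z_0,\dots,z_s$ and has the Lipschitz constant $K:=25\cdot4^k$. Set $\omega:=1/(8r\Gamma K)$.

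Apply Proposition~\ref{share} on $[0,1]^{L+1}$, with $\phi=\psi$ and $\phi'=0$, once to the $l$ functions $\omega^s\psi_s$ with odd $s$ and once to the $l$ functions with even $s$. Use a common $\varepsilon$. Evaluate the first result at $\sigma=\beta+\frac12$ and the second at $\sigma=\beta-\frac12$. The sum is
\begin{equation}\label{H}
H(\beta,z):=e_l(\beta+\tfrac12)+e_l(\beta-\tfrac12)+\sum_{s=1}^L\big(1-|2\beta-2s+1|+\varepsilon\omega^s\psi_s(z)\big)_+ .
\end{equation}
It is nonnegative and has size $O(k+l)$. For $\beta\ge0$ it is strictly increasing in $\beta$ with slopes at most $4L$. The $s$-th summand vanishes if $\beta\le s-\frac32$. If $s-1\le\beta\le s$, the positive part in this summand can be omitted.

Let $X:=[0,1]^{L+1}\times[0,L+1]^r\times[0,L+1]^r$, with elements $x=(z,p,p')$. Define
\begin{align}
J(\beta,p,z)&:=H(\beta,z)+\sum_{i=1}^r(\beta-p_i+1)_+,\notag\\
f_j(x)&:=J(p_j,p,z)+\Gamma^{\theta_j}J(p'_j,p',z)\qquad(j=1,\dots,r).\label{fj}
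\end{align}
One may think of $r$ agents standing in two queues, at positions $p_j$ and $p'_j$. Each agent wants to be one unit ahead of all others, and an agent at a position in $[s-1,s]$ wants the $s$-th equation of \eqref{rec} to hold. In a weighted sum, heavy agents move to the front, so that earlier equations take precedence over later ones. Agents of similar weight may crowd together, but the choice of $\theta$ prevents this from happening in both queues.

\begin{proposition}\label{queue}
Let $x=(z,p,p')$ be efficient for the functions \eqref{fj} on the set of points of $X$ with the same coordinate $z_0$. Then $z$ satisfies \eqref{rec}.
\end{proposition}
\begin{proof}
By Proposition~\ref{iser}, there are $\lambda_j>0$ such that $x$ minimizes
\[
\Phi:=\sum_j\lambda_jJ(p_j,p,z)+\sum_j\lambda'_jJ(p'_j,p',z),\qquad\lambda'_j:=\Gamma^{\theta_j}\lambda_j,
\]
over this set. Statements (i) and (ii) below hold for $(p,\lambda)$ and, with the same proofs, for $(p',\lambda')$.

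(i) \emph{If $p_j<L+1$ and $p_j<p_i+1$, then $\lambda_i\le\Gamma\lambda_j$.} We may assume $i\ne j$. Increase $p_j$ by a small $\delta>0$. Then $J(p_j,p,z)$ grows by at most $(4L+r)\delta=\Gamma\delta$, the term $J(p_i,p,z)$ drops by $\delta$, and no other term grows. Optimality gives the claim.

(ii) \emph{If $0\le s\le\max_ip_i$, then some $p_j$ lies in $[s-1,s]$.} Otherwise $I:=\{i\mid p_i>s\}$ is nonempty, and $p_j<s-1$ for $j\notin I$. Decrease all $p_i$ with $i\in I$ by the same small amount. For $i\in I$ the term $J(p_i,p,z)$ drops, because $H$ is strictly increasing in $\beta$ and none of the differences $p_i-p_j$ grows. For $j\notin I$ the term $J(p_j,p,z)$ is unchanged, because $(p_j-p_i+1)_+$ remains zero for $i\in I$. This contradicts optimality.

(iii) \emph{We have $\max_jp_j\ge L$ or $\max_jp_j'\ge L$.} Let $\kappa_j:=\lfloor\log_\Gamma\lambda_j\rfloor$, so that $\kappa_j+\theta_j=\lfloor\log_\Gamma\lambda'_j\rfloor$. By Proposition~\ref{theta}, one of these two vectors has at least $2L+1$ distinct entries. Assume it is $\kappa$, the other case being the same. Taking every second value yields indices $j_0,\dots,j_L$ with $\lambda_{j_{i-1}}>\Gamma\lambda_{j_i}$ for $i=1,\dots,L$. If all $p_j$ were smaller than $L$, then (i) would give $p_{j_i}\ge p_{j_{i-1}}+1$ for all $i$. This implies $p_{j_L}\ge L$, a contradiction.

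(iv) Suppose that \eqref{rec} fails, and let $s$ be the first index for which
\[
\delta:=|z_s-g_k(a_s(z))|>0.
\]
Consider the $2r$ terms of $\Phi$, each with its position ($p_j$ or $p'_j$) and its weight ($\lambda_j$ or $\lambda'_j$). By (ii) and (iii), some term has its position in $[s-1,s]$. Let $\lambda^*$ be the largest weight of such a term.

Every term with position at least $s-1$ has weight at most $\Gamma\lambda^*$. This is clear if its position is at most $s$. If the position exceeds $s$, then by (ii) the same queue contains a position in $[s-1,s]$, and (i) applies.

Replace $z_s$ by $g_k(a_s(z))$, which is feasible by Proposition~\ref{program}. Then $\psi_s$ drops by $\delta$. The functions $\psi_{s'}$ with $s'<s$ are unchanged, and those with $s'>s$ grow by at most $K\delta$. By \eqref{H}, the latter affect only terms with position greater than $s-\frac12$. Hence $\Phi$ changes by at most
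\[
-\lambda^*\varepsilon\omega^s\delta+2r\,\Gamma\lambda^*\sum_{s'>s}\varepsilon\omega^{s'}K\delta\ \le\ -\lambda^*\varepsilon\omega^s\delta\,(1-4r\Gamma K\omega)\ <\ 0,
\]
which contradicts optimality.
\end{proof}

It remains to encode the functions $f_j$ in the boundary of a planar set. Let $\Lambda_0$ be strictly larger than a common Lipschitz constant of $f_1,\dots,f_r$, and set
\[
\tilde f_j(x):=f_j(x)+\Lambda_0(1-z_0).
\]
These functions have the form required in Proposition~\ref{share}, with $V=[0,L+1]^2$, $v_j(x)=(p_j,p'_j)$, $\alpha_j=1$, $\alpha_j'=\Gamma^{\theta_j}$ and
\[
\phi((\beta,\beta'),x)=J(\beta,p,z)+\Lambda_0(1-z_0),\qquad\phi'((\beta,\beta'),x)=J(\beta',p',z).
\]
Let $E$ be the resulting function. It has size $O(k+l)$. For $x\in X$ and $t\ge z_0$ we define
\begin{equation}\label{F}
F(t,x):=\left\{y\in\R^2\ \middle|\ \exists\sigma\in[0,2r]:\
\begin{aligned}
y_1&\ge t+6r\sigma,\\
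y_2&\ge-t-5r\sigma+E(\sigma,x)
\end{aligned}\right\}.
\end{equation}
All other values are empty. We take $C=\R^2_+$, so that $F=F_C$.

\begin{theorem}\label{lower}
The problem given by \eqref{F} has $n=34l+2$ variables and a P-representation with at most $c(k+l)$ inequalities, where $c$ is an absolute constant. Moreover:
\begin{enumerate}[(i)]
\item $\P=\{y\mid y_1\ge0,\ y_1+y_2\ge0\}$, and there is a solution with one point and one direction.
\item Every generating solution has more than $2^{kl}$ points.
\item No covering set of minimizers is a union of fewer than $2^{kl}$ convex sets.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $n=1+(L+1)+2r=34l+2$. The bound on the inequalities follows from the size of $E$ and the fact that $X$ is a box. We start with two observations.

Since $E\ge0$, the inequalities in \eqref{F} imply $y_1\ge0$ and $y_1+y_2\ge r\sigma$. Using $E(0,x)=0$, we obtain for $(t,x)\in\dom F$ that
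\begin{equation}\label{pin}
(\tau,-\tau)\in F(t,x)\iff\tau=t.
\end{equation}
Next, $\sigma\mapsto-5r\sigma+E(\sigma,x)$ is decreasing. So for $\sigma\in[0,2r]$, the least $y_2$ with $(t+6r\sigma,y_2)\in F(t,x)$ is $-t-5r\sigma+E(\sigma,x)$. The value $E(\sigma,x)$ is a nondecreasing function of $\tilde f_1(x),\dots,\tilde f_r(x)$, and $E(2j-1,x)$ is a strictly increasing function of $\tilde f_j(x)$ alone. For $(t,x),(t,x')\in\dom F$ we conclude that
\begin{equation}\label{order}
F(t,x')\supseteq F(t,x)\iff\tilde f_j(x')\le\tilde f_j(x)\text{ for all }j.
\end{equation}
By \eqref{pin} and \eqref{order}, $(t,x)$ is a minimizer if and only if $x$ is efficient for $\tilde f_1,\dots,\tilde f_r$ on $\{x\in X\mid z_0\le t\}$.

(i) The formula for $\P$ follows from the first observation. The graph of $F$ is the sum of a polytope, the cone $\{0\}\times C$ and the ray through $(t,x,y)=(1,0,(1,-1))$. Hence $\dom G=\R_+\times\{0\}$ and $G(\tau,0)=\{(\tau,-\tau)\}+C$. These sets are pairwise incomparable, so $(1,0)$ is a minimizing direction. Let $\bar x$ minimize $\sum_j\tilde f_j$ over $\{x\in X\mid z_0=0\}$. Then $(0,\bar x)$ is a minimizer with $0\in F(0,\bar x)$. Thus $(\{(0,\bar x)\},\{(1,0)\})$ is a solution.

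(ii) Let $(t,x)$ be a minimizer. Increasing $z_0$ decreases every $\tilde f_j$, so $z_0=\min\{t,1\}$. For fixed $z_0$, the functions $\tilde f_j$ and $f_j$ differ by a constant. Propositions~\ref{queue} and~\ref{program} now show that the linear map
\[
\Pi(t,x):=(z_0,\pi(z))
\]
sends every minimizer into $\mathcal A_{kl}$. By \eqref{pin}, a covering set $M$ contains a minimizer $(t,x)$ for every $t\in[0,1]$. Hence $\Pi(M)=\mathcal A_{kl}$.

Since $\Pi$ vanishes on $\dom G$, a generating solution satisfies
\[
\Pi(\bar X)\subseteq\mathcal A_{kl}\subseteq\conv\Pi(\bar X).
\]
Therefore $\Pi(\bar X)$ contains all $2^{kl}+1$ vertices of $\conv\mathcal A_{kl}$.

(iii) The image of a convex set of minimizers under $\Pi$ is a convex subset of $\mathcal A_{kl}$. It contains the midpoint of at most one of the $2^{kl}$ edges.
\end{proof}

\begin{corollary}\label{tight}
Let $N(n,m)$ be the least number such that every solvable problem \eqref{P} with at most $n$ variables and at most $m$ inequalities in \eqref{prep} has a generating solution with at most $N(n,m)$ elements. There are absolute constants $c_0>0$ and $m_0$ such that, for $n\ge36$ and $m\ge m_0$,
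\[
c_0\,m\min\{n,m\}\ \le\ \log_2N(n,m)\ \le\ (m+2)\min\{n,m\}.
\]
This remains true if only problems with $q=2$, $C=\R^2_+$ and a line-free upper image are admitted.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{upper}. For $m\ge2c$, apply Theorem~\ref{lower} with $k=\lfloor m/(2c)\rfloor$ and $l=\min\{k,\lfloor(n-2)/34\rfloor\}$. Then $k\ge m/(4c)$ and $l\ge\min\{m/(4c),n/70\}$.
\end{proof}

\begin{remark}\label{bounded}
Adding the constraint $t\le1$ to \eqref{F} gives a feasible bounded problem. The proofs of (ii) and (iii) apply to it without change. Note also that all our bounds refer to the number of inequalities and not to the encoding length of the coefficients.
\end{remark}

\section{Other solution concepts and representations}

The second and third solution concepts in \cite[Section 5]{HL} compare points by means of the sets $F(x)+0^+\P$. Directions are compared by means of $G(x)+C$ in the second concept and by means of $\cl\cone G(x)+C$ in the third. For these concepts no number of elements is sufficient.

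\begin{proposition}\label{other}
The problem given by \eqref{F} has a solution in the sense of the second and of the third concept. Let $(\bar X,\hat X)$ be any solution in either sense. Then no element of $\conv\bar X+\cone\hat X$ whose value contains $(1,-1)\in\P$ is minimal with respect to $C$ or with respect to $0^+\P$.
\end{proposition}
\begin{proof}
Here $0^+\P=\P$ is a pointed cone. We have $F(t,x)+\P\subseteq\P$, with equality if and only if $0\in F(t,x)$. By \eqref{pin}, the points that are minimal with respect to $0^+\P$ are the feasible points with $t=0$. Moreover, $\cl\cone G(1,0)+C=\P$. So the solution constructed in Theorem~\ref{lower}~(i) is a solution in both senses.

For any such solution, $z_0$ vanishes on $\bar X$, because $0\le z_0\le t=0$. It also vanishes on $\hat X\subseteq\dom G$, and hence on $\conv\bar X+\cone\hat X$. An element whose value contains $(1,-1)$ has $t=1$. It is not minimal for $0^+\P$ since $t\ne0$, and it is not minimal for $C$ since $z_0\ne\min\{t,1\}$.
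\end{proof}

The same argument works for Example~\ref{small}, with $v$ in place of $z_0$. We return to the first concept and show that, with three objectives, the lower bound also applies to directions.

\begin{proposition}
For all $k,l\ge1$ there is a solvable problem with $C=\R^3_+$, a line-free upper image, $O(l)$ variables and $O(k+l)$ inequalities in \eqref{prep}, for which every generating solution has more than $2^{kl}$ directions.
\end{proposition}
\begin{proof}
Let $F^b$ be the mapping from Remark~\ref{bounded}, represented by $A\xi+By+Qu\ge b$ with $\xi=(t,x)$. For $\rho\ge0$ define
\[
\tilde F(\rho,\xi):=\{(y_1+\rho,\ y_2,\ y_3)\mid y_3\ge-\rho,\ \exists u:\ A\xi+B(y_1,y_2)^T+Qu\ge\rho b\},
\]
with empty values for $\rho<0$. The graph is a cone, so $\tilde F$ is its own recession mapping. The only nonempty value with $\rho=0$ is $\tilde F(0,0)=\R^3_+$. For $\rho>0$ we have
\[
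\tilde F(\rho,\rho\xi)=\rho\big(F^b(\xi)+\{(1,0)\}\big)\times[-\rho,\infty).
\]
Every $y\in\tilde F(\rho,\xi)$ satisfies $y_1\ge\rho$, $y_1+y_2\ge\rho$ and $y_3\ge-\rho$. Hence the upper image is free of lines and $(0,0)$ is a minimizer. By Proposition~\ref{dom}, a solution exists.

Every nonzero minimizer and every minimizing direction has the form $(\rho,\rho\xi)$ with $\rho>0$ and a minimizer $\xi$ for $F^b$. The linear map $\tilde\Pi(\rho,\xi):=(\rho,\Pi(\xi))$ sends it into $D:=\cone(\{1\}\times\mathcal A_{kl})$. For $\rho>0$ and $t\in[0,1]$, the point $\rho(1+t,-t,-1)$ belongs to the upper image. By the three inequalities above and \eqref{pin}, it lies only in values of the form $\tilde F(\rho,\rho(t,x))$.

So, for a generating solution, the polyhedron $\conv\tilde\Pi(\bar X)+\cone\tilde\Pi(\hat X)$ contains $\rho(1,t,g_{kl}(t))$ for all $\rho>0$ and $t\in[0,1]$. Its recession cone $\cone\tilde\Pi(\hat X)$ therefore equals $D$, which has $2^{kl}+1$ extreme rays.
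\end{proof}

The auxiliary variables in Theorem~\ref{lower} cannot be avoided. For an H-representation, elementary vectors have at most $q+1$ nonzero entries, and the proof of Theorem~\ref{upper} gives the bound $m^{O(nq)}$. However, auxiliary variables can be traded for objectives. The construction is then much simpler, because the $l$ evaluations of $g_k$ can be independent of each other.

\begin{proposition}
For all $k,l\ge1$ there is a solvable bounded problem with $n=2l$, $q=k+2l+2$, $C=\R^q_+$ and an H-representation with $O(k+l)$ inequalities, for which every generating solution has at least $(2^k+1)^l$ points.
\end{proposition}
\begin{proof}
For $t,v\in[0,1]^l$, let $F(t,v)$ be the set of all $(h,d,w)\in\R^{k+1}\times\R^l\times\R^{l+1}$ with
\begin{gather*}
0\le h_0\le1,\qquad0\le u_i\le T(u_{i-1})\quad(1\le i\le k),\qquad w_0\ge-\textstyle\sum_jt_j,\\
w_j\ge t_j,\qquad d_j\ge|h_0-t_j|,\qquad2d_j\ge|h_k-v_j|\qquad(1\le j\le l).
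\end{gather*}
Here $u_0:=h_0$ and $u_i:=4^i(h_{i-1}-h_i)$ are only abbreviations. By Proposition~\ref{sawlp} we have $h_i\ge g_i(h_0)$ for all $i$, and the first line of constraints permits equality for all $i$ at once.

Let $v^*_j:=g_k(t_j)$. Given a point of $F(t,v)$, lower each $h_i$ to $g_i(h_0)$. The result lies in $F(t,v^*)$, because $g_k$ is $2$-Lipschitz. Hence $F_C(t,v)\subseteq F_C(t,v^*)$. For each $j$, the set $F(t,v^*)$ contains a point with $d_j=0$ and $h_k=v_j^*$. If this point lies in $F_C(t,v)$, then some point of $F(t,v)$ has $h_0=t_j$ and $v_j=h_k\le v_j^*$. Since $h_k\ge g_k(h_0)$, this forces $v_j=v_j^*$. So the inclusion is strict unless $v=v^*$.

A point with $w=(-\sum_jt_j,\,t)$ lies in $F_C(t',v')$ only if $t'=t$. Thus the minimizers are exactly the points $(t,v^*)$, and a covering set contains all of them. Up to the order of coordinates they form the product of $l$ copies of $\mathcal A_k$. Its convex hull has $(2^k+1)^l$ vertices. As $\dom G=\{0\}$, all of them belong to $\bar X$.
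\end{proof}

\section{Conclusions}

In vector linear programming, a finite solution describes both the upper image and a set of minimizers that attains every point of it. For polyhedral convex set optimization problems these are different tasks. The first may need only two elements while the second needs $2^{\Theta(m\min\{n,m\})}$. In particular, no bound in terms of the upper image, and no bound polynomial in the number of faces of the graph, holds for the second task. Passing to the ordering cone $0^+\P$, which secures the existence of minimizing points in \cite{HL}, can make the second task impossible.

A method that lists a generating solution therefore has superexponential output in the worst case, already for two objectives and a P-represented graph. This supports computing minimizers only for points selected by a decision maker, as is possible with the methods of \cite{method,dm}. We have not determined the constant in the exponent, nor the exact order of growth for H-representations with a fixed number of objectives.

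\end{document}
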